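\documentclass[draftcls,onecolumn,11pt]{IEEEtran}

\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{bm}

\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\shape}{shape}
\DeclareMathOperator{\EV}{E}
\newcommand{\Perr}{\mathrm{P}_{\mathrm{e}}}
\newcommand{\CMMC}{\mathrm{CMMC}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\calC}{\mathcal{C}}
\newcommand{\mat}[1]{\begin{bmatrix} #1 \end{bmatrix}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\begin{document}

\title{On the Capacity of Coherent Multiplicative Matrix Channels over Finite Chain Rings: \\ A Proof by Digit Erasures}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper concerns the channel $Y = AX$ over a finite commutative chain ring, where the transfer matrix $A$ has an arbitrary distribution, is independent of $X$, and is revealed to the receiver. A simpler proof is given for the capacity formula of N\'obrega, Feng, Silva, and Uch\^oa-Filho, in its full generality. For each value of $A$, the channel permutes its input alphabet and then erases a fixed set of digits. The capacity is therefore the expected number of surviving digits, and the upper bound and the optimality of the uniform input are obtained in a single step. The same observation shortens the proof that multilevel codes achieve the capacity with polynomial-time encoding and decoding.
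\end{abstract}

\section{Introduction}

In a \emph{multiplicative matrix channel} (MMC), the transmitted packets form the rows of a matrix $\bm{X}$, and the received packets form the rows of
\[
\bm{Y} = \bm{A}\bm{X},
\]
where $\bm{A}$ is a random \emph{transfer matrix}.\footnote{Random objects are set in bold, and their values in ordinary type. The notation follows \cite{NFSU}.} The channel is \emph{coherent} if the receiver, though not the transmitter, learns $\bm{A}$. Random linear network coding leads to MMCs over finite fields. Lattice-based physical-layer network coding leads to MMCs over finite rings, and in particular over finite chain rings \cite{FSK}.

Over a field, Yang et al.\ \cite[Prop.~1]{Yang} showed that the coherent capacity is the packet length times the expected rank of $\bm{A}$. N\'obrega, Feng, Silva, and Uch\^oa-Filho \cite[Thm.~3]{NFSU} proved that, over a finite commutative chain ring with $s$ non-zero ideals, it is
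\[
C = \sum_{i=0}^{s-1} \EV[\bm{\rho}_{s-i-1}] \lambda_i,
\]
where $\bm{\rho}$ and $\lambda$ are the shapes of the transfer matrix and of the packet space. Related work treats non-coherent channels with uniform full-rank transfer matrices \cite{FNKS,BC} and submodule codes \cite{GR}. We know of no proof of the formula above other than the original one.

That proof has two parts. The first bounds the number of outputs for a fixed $A$. It splits the input into column blocks, finds the shape of each multiple $\pi^i A$ (where $\pi$ generates the maximal ideal), multiplies the resulting module sizes, and rearranges the exponent by summation by parts. The second part shows that a uniform input gives a uniform output. It lifts each block to a free module, counts fibers by means of null spaces, and recombines the columns.

We replace both parts with one observation: after a permutation of the input alphabet, the output is a relabeling of a sub-list of the input digits. These digits fill $s$ rectangles, and the terms of the formula are their expected areas. No module size, summation identity, or fiber count is needed.

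The digit picture itself is due to the authors of \cite{NFSU}. They use it in an example \cite[\S III-B]{NFSU} to show what a transmitter that knows $A$ can send, and their decoder uses one direction of our Lemma~\ref{lem:erasure} \cite[Lemma~6]{NFSU}. Our contribution is to use the picture as an exact equivalence that preserves the uniform distribution, so that it proves the capacity theorem by itself. The same lemma then yields the guarantees of their coding scheme \cite[Props.~7 and~9]{NFSU}, with no computation of carries or of the shapes of codeword differences. No result of \cite{NFSU} is assumed. Their characterization of all shape-deficiency-correcting codes \cite[Thm.~8]{NFSU} is neither used nor reproved.

Section~\ref{sec:background} collects the algebra we need, Section~\ref{sec:example} gives an example, and Section~\ref{sec:model} defines the channel. Section~\ref{sec:field} recalls two families of codes over fields, which play no role in the capacity proof. That proof is in Section~\ref{sub:capacity}, and the rest of Section~\ref{sec:ring} deals with coding. Section~\ref{sec:conclusion} has closing remarks.

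\section{Background on Finite Chain Rings} \label{sec:background}

The material in this section is standard; see \cite{HL,FNKS}.

\subsection{Finite Chain Rings}

Let $R$ be a finite commutative ring with $1 \neq 0$ whose ideals are totally ordered by inclusion. Fix a generator $\pi$ of the maximal ideal, and let $s$ be the least integer with $\pi^s = 0$. Each non-zero element of $R$ is a unit times $\pi^a$ for some $0 \leq a < s$. Write $F = R/\langle \pi \rangle$ for the residue field, $q$ for its size, and $\varphi : R \to F$ for the projection.

Fix a set $\Gamma \subseteq R$ of representatives for $F$, with $0 \in \Gamma$. Repeated division by $\pi$ with remainder in $\Gamma$ gives each $x \in R$ a \emph{$\pi$-adic expansion}
\[
x = \sum_{i=0}^{s-1} x^{(i)} \pi^i, \qquad x^{(i)} \in \Gamma.
\]
The \emph{digits} $x^{(i)}$ are unique, since two expansions that first disagree in position $i$ differ by a unit times $\pi^i$. Multiplication by $\pi^a$ shifts the digits and discards the top $a$ of them:
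\begin{equation} \label{eq:shift}
\pi^a x = \sum_{i \,:\, i + a < s} x^{(i)} \pi^{i+a}.
\end{equation}
We apply $\varphi$ and $(\cdot)^{(i)}$ to matrices entry by entry.

\subsection{Modules and Row Constraints}

An \emph{$s$-shape} is a sequence of integers $0 \leq \mu_0 \leq \cdots \leq \mu_{s-1}$. It defines the Cartesian product of ideals
\[
R^\mu = \langle 1 \rangle^{\mu_0} \times \langle \pi \rangle^{\mu_1 - \mu_0} \times \cdots \times \langle \pi^{s-1} \rangle^{\mu_{s-1} - \mu_{s-2}}.
\]
A finite $R$-module is isomorphic to $R^\mu$ for exactly one $\mu$, called its \emph{shape} \cite[Thm.~2.2]{HL}. We need this fact only to define the word.

Given an $s$-shape $\lambda$, put $\ell = \lambda_{s-1}$, and let $R^{n \times \lambda}$ be the set of $n \times \ell$ matrices with rows in $R^\lambda$. Choosing $X \in R^{n \times \lambda}$ amounts to choosing freely the digits $X^{(i)}_{jk}$ with $k \leq \lambda_i$; all other digits are zero. (Rows and columns are numbered from~$1$.) Since $R^\lambda$ is a module, $X \mapsto QX$ is a permutation of $R^{n \times \lambda}$ for every invertible $Q \in R^{n \times n}$.

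\subsection{Matrices over Finite Chain Rings}

Every $A \in R^{m \times n}$ has a \emph{Smith decomposition}
\begin{equation} \label{eq:smith}
A = PDQ, \qquad D = \diag(\pi^{a_1}, \ldots, \pi^{a_r}, 0, \ldots, 0) \in R^{m \times n},
\end{equation}
with $P$ and $Q$ invertible and $0 \leq a_1 \leq \cdots \leq a_r < s$. Indeed, a non-zero matrix has an entry that divides all the others. Move it to the upper-left corner, scale it to a power of $\pi$, clear the rest of its row and column, and repeat on the remaining block. We fix one such procedure, so that $P$ and $Q$ are functions of $A$.

The \emph{shape} $\rho = \shape A$ is that of the column span of $A$, which is isomorphic to $\langle \pi^{a_1} \rangle \times \cdots \times \langle \pi^{a_r} \rangle$. Thus $\rho_h$ is the number of exponents $a_j \leq h$. In other words, for $0 \leq i < s$,
\begin{equation} \label{eq:survive}
\{ j : i + a_j < s \} = \{ 1, \ldots, \rho_{s-i-1} \}.
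\end{equation}

\section{A Motivating Example} \label{sec:example}

Take $R = \ZZ_4$, $\pi = 2$, $\Gamma = \{0,1\}$, $\lambda = (1,2)$, and
\[
A = \mat{1 & 1 \\ 1 & 3} = \mat{1 & 0 \\ 1 & 1} \mat{1 & 0 \\ 0 & 2} \mat{1 & 1 \\ 0 & 1} = PDQ,
\]
so that $\rho = (1,2)$. Describe the input $X$ by the six free bits of $Z = QX$:
\[
Z = \mat{u_1 + 2u_2 & 2u_3 \\ u_4 + 2u_5 & 2u_6}, \qquad P^{-1} Y = DZ = \mat{u_1 + 2u_2 & 2u_3 \\ 2u_4 & 0}.
\]
The receiver sees the $2 \times 1$ rectangle $u_1, u_4$ of low bits and the $1 \times 2$ rectangle $u_2, u_3$ of high bits, while $u_5$ and $u_6$ are erased. So the output carries at most four bits. If the input is uniform, then the six bits are independent and uniform, and the output carries exactly four. The transmitter does not have to know $Q$ for this to happen.

\section{Channel Model} \label{sec:model}

Fix positive integers $n$ and $m$, an $s$-shape $\lambda$, and any distribution $p_{\bm{A}}$ on $R^{m \times n}$. The channel $\CMMC(n, m, \lambda, p_{\bm{A}})$ takes $\bm{X} \in R^{n \times \lambda}$ to the pair $(\bm{Y}, \bm{A})$, where $\bm{Y} = \bm{A}\bm{X}$. At each use, $\bm{A}$ is drawn afresh from $p_{\bm{A}}$, independently of the input. We write $\bm{\rho} = \shape \bm{A}$ and take logarithms to the base $q$. The \emph{capacity} is
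\[
C = \max_{p_{\bm{X}}} I(\bm{X}; \bm{Y}, \bm{A}).
\]

A \emph{code of length $N$} is a set $\calC \subseteq (R^{n \times \lambda})^N$ together with a decoder. Its \emph{rate} is $(\log |\calC|)/N$, and $\Perr(\calC)$ denotes its largest error probability over all codewords. A code of length $1$ is called \emph{one-shot}.

\section{Review of Codes for the MMC over a Finite Field} \label{sec:field}

Here the input lies in $F^{n \times \ell}$ and the transfer matrix is $\bm{B} \in F^{m \times n}$. The first family we recall consists of the random linear codes of Yang et al.\ \cite{Yang}. We include a proof, by the usual random coding argument and the method of types \cite{CT}.

\begin{lemma} \label{lem:field}
Let $0 \leq \alpha \leq \min\{m,n\}$ and $\epsilon > 0$. For all large $N$, there is an $F$-linear code of length $N$ and rate at least $(\alpha - 3\epsilon)\ell$, decoded by Gaussian elimination, such that the error probability tends to $0$ as $N \to \infty$, uniformly over all distributions with $\EV[\rank \bm{B}] \geq \alpha$.
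\end{lemma}

\begin{proof}
If $\alpha \leq 2\epsilon$, take the zero code. Otherwise put $k = \lfloor N(\alpha - 2\epsilon) \rfloor$. For $G \in F^{Nn \times k}$, encode $U \in F^{k \times \ell}$ as $GU$, cut into $N$ blocks of $n$ rows. The receiver obtains $\hat{B}GU$, where $\hat{B} = \diag(B(1), \ldots, B(N))$. It can solve for $U$ unless $\hat{B}Gu = 0$ for some non-zero $u \in F^k$, in which case we say that the sequence $B(1), \ldots, B(N)$ \emph{fails}.

Call a sequence \emph{good} if $\rank \hat{B} \geq N(\alpha - \epsilon)$. By Chebyshev's inequality, this has probability at least $1 - n^2/(N\epsilon^2)$. For uniform $\bm{G}$ and $u \neq 0$, we have $\Pr[\hat{B}\bm{G}u = 0] = q^{-\rank \hat{B}}$. Hence a given good sequence fails with probability at most $q^{k - \rank \hat{B}} \leq q^{-N\epsilon}$.

Group the sequences into $T \leq (N+1)^{q^{mn}}$ types, according to how often each matrix occurs. In each type, consider the fraction of sequences that are good and fail. The sum of these fractions has mean at most $Tq^{-N\epsilon}$, so we can fix $G$ for which each of them is at most $Tq^{-N\epsilon}$. Sequences of one type are equally likely under every distribution of $\bm{B}$. The failure probability is therefore at most $n^2/(N\epsilon^2) + Tq^{-N\epsilon}$, which tends to $0$. Once this bound is below $1$, some sequence does not fail, so $G$ has rank $k$. The rate is then $k\ell/N$, which is at least $(\alpha - 3\epsilon)\ell$ for $N \geq 1/\epsilon$.
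\end{proof}

The second family consists of the maximum rank distance (MRD) codes \cite{Delsarte,Gabidulin}. For all integers $0 \leq b \leq n \leq \ell$, there is an $F$-linear subspace of $F^{n \times \ell}$ of size $q^{(n-b)\ell}$ whose non-zero elements all have rank greater than $b$.

\section{The MMC over a Finite Chain Ring} \label{sec:ring}

\subsection{Channel Capacity} \label{sub:capacity}

The main result is \cite[Thm.~3]{NFSU}.

\begin{theorem} \label{thm:capacity}
For every $p_{\bm{A}}$, the channel $\CMMC(n, m, \lambda, p_{\bm{A}})$ has capacity
\[
C = \sum_{i=0}^{s-1} \EV[\bm{\rho}_{s-i-1}] \lambda_i,
\]
and the uniform input on $R^{n \times \lambda}$ attains it. Thus two distributions with the same $\EV[\bm{\rho}]$ give the same capacity.
\end{theorem}

The proof rests on the following description of what the receiver sees.

\begin{lemma} \label{lem:erasure}
Fix $A = PDQ$ of shape $\rho$, as in \eqref{eq:smith}. For $X \in R^{n \times \lambda}$, put $Z = QX$. Then $AX$ determines, and is determined by, the list of digits
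\begin{equation} \label{eq:list}
Z^{(i)}_{jk}, \qquad 0 \leq i < s, \quad 1 \leq j \leq \rho_{s-i-1}, \quad 1 \leq k \leq \lambda_i.
\end{equation}
\end{lemma}

\begin{proof}
Knowing $AX$ is the same as knowing $P^{-1}AX = DZ$, that is, the products $\pi^{a_j} Z_{jk}$. By \eqref{eq:shift} and the uniqueness of digits, this is the same as knowing the digits $Z^{(i)}_{jk}$ with $i + a_j < s$. By \eqref{eq:survive}, these are the digits with $j \leq \rho_{s-i-1}$. Those with $k > \lambda_i$ are always zero, since $Z \in R^{n \times \lambda}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:capacity}]
As $\bm{A}$ is independent of $\bm{X}$, and the two together determine $\bm{Y}$,
\[
I(\bm{X}; \bm{Y}, \bm{A}) = H(\bm{Y} | \bm{A}) = \sum_A p_{\bm{A}}(A) H(A\bm{X}).
\]
By Lemma~\ref{lem:erasure}, $H(A\bm{X})$ is the entropy of the list \eqref{eq:list} of $q$-ary digits. It is therefore at most the length of the list, which is $\sum_i \rho_{s-i-1} \lambda_i$. If $\bm{X}$ is uniform on $R^{n \times \lambda}$, then so is $Q\bm{X}$, whatever the value of $A$. The listed digits are then independent and uniform, and equality holds. Averaging over $A$ proves the theorem.
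\end{proof}

\subsection{Coding Scheme}

We now apply Lemma~\ref{lem:erasure} to the scheme of \cite[\S VI-B]{NFSU}, keeping its codebook and its component channels. The only change is that the decoder subtracts the known part of the input \emph{before} it reads any digits, so carries never appear. This order of operations is familiar from multistage decoding \cite{IH} and from lifted decoders for codes over rings \cite{GV,Byrne}.

\subsubsection{Codebook}

For $X \in R^{n \times \lambda}$, let the \emph{layer} $X_i \in F^{n \times \lambda_i}$ consist of the first $\lambda_i$ columns of $\varphi(X^{(i)})$. The layers $X_0, \ldots, X_{s-1}$ can be chosen freely, and they determine $X$. Given \emph{component codes} $\calC_i \subseteq (F^{n \times \lambda_i})^N$, the \emph{composite code} $\calC$ consists of the sequences in $(R^{n \times \lambda})^N$ whose $i$-th layers form a word of $\calC_i$ for each $i$. Its rate is the sum of the component rates.

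\subsubsection{Decoding}

For $A = PDQ$ of shape $\rho$, let $A_i \in F^{m \times n}$ consist of the first $\rho_{s-i-1}$ rows of $\varphi(Q)$, followed by zero rows. Since $\varphi(Q)$ is invertible,
\begin{equation} \label{eq:rank}
\rank A_i = \rho_{s-i-1}.
\end{equation}

\begin{lemma} \label{lem:layer}
The product $A_i X_i$ can be computed from $A$, $Y = AX$, and the layers $X_0, \ldots, X_{i-1}$.
\end{lemma}

\begin{proof}
Let $X' = \sum_{h \geq i} X^{(h)} \pi^h \in R^{n \times \lambda}$. The given layers determine $X - X'$, and hence $AX' = Y - A(X - X')$. Lemma~\ref{lem:erasure}, applied to $X'$, gives the upper-left $\rho_{s-i-1} \times \lambda_i$ corner of $(QX')^{(i)}$. Now $QX'$ is $\pi^i$ times a matrix congruent to $QX^{(i)}$ modulo $\pi$, so \eqref{eq:shift} gives $\varphi((QX')^{(i)}) = \varphi(Q)\varphi(X^{(i)})$. The corner of this product, followed by zero rows, is $A_i X_i$.
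\end{proof}

The decoder works in stages $i = 0, \ldots, s-1$. At stage $i$, it applies Lemma~\ref{lem:layer} to each of the $N$ channel uses, with its estimates of the earlier layers, and passes the result to the decoder of $\calC_i$. Beyond the component decoders, each channel use costs one Smith decomposition and $O(s)$ matrix products and digit extractions.

\subsection{Achieving the Channel Capacity}

Let $\Perr(\calC_i)$ be the error probability of $\calC_i$ on the coherent MMC over $F$ with transfer matrix $\bm{A}_i$. The next result contains \cite[Prop.~7]{NFSU}.

\begin{proposition} \label{prop:coding}
If the component codes achieve the capacities of their channels, then the composite code achieves $C$. Moreover, for each $\delta > 0$, there exist composite codes of all large lengths $N$, depending on $p_{\bm{A}}$ only through $\EV[\bm{\rho}]$, with rate at least $C - \delta$ and error probability tending to $0$. For fixed $R$, and given the generator matrices of the components, these codes can be encoded and decoded in time polynomial in $N$, $n$, $m$, and $\ell$.
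\end{proposition}

\begin{proof}
The first component decoder to err has received the true output of its channel. Hence $\Perr(\calC) \leq \sum_i \Perr(\calC_i)$. By \eqref{eq:rank} and Theorem~\ref{thm:capacity} applied to $F$, the $i$-th component channel has capacity $\EV[\bm{\rho}_{s-i-1}]\lambda_i$. These capacities add up to $C$, which proves the first claim. For the others, take $\calC_i$ from Lemma~\ref{lem:field}, with packet length $\lambda_i$, $\alpha = \EV[\bm{\rho}_{s-i-1}]$, and $\epsilon$ so small that $3\epsilon \sum_i \lambda_i \leq \delta$.
\end{proof}

The generator matrices in Lemma~\ref{lem:field} are obtained by averaging; we do not claim a deterministic polynomial-time construction of them.

\subsection{One-Shot Reliable Communication}

The worst-case guarantee of \cite[Prop.~9]{NFSU} follows from the same decoder.

\begin{proposition} \label{prop:oneshot}
Let $\beta$ be an $s$-shape with $\beta_{s-1} \leq n \leq \lambda_0$. There is a one-shot composite code of rate $\sum_i (n - \beta_i)\lambda_i$ whose words $X$ can be recovered from $(AX, A)$ whenever $\rho = \shape A$ satisfies $\rho_{s-i-1} \geq n - \beta_i$ for all $i$. For fixed $R$, and given bases of the component codes, recovery takes polynomial time.
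\end{proposition}

\begin{proof}
Let $\calC_i \subseteq F^{n \times \lambda_i}$ be any linear MRD code with $b = \beta_i$. The rate is then as stated. If $W \in \calC_i$ and $A_i W = 0$, then $\rank W \leq n - \rank A_i \leq \beta_i$, so $W = 0$. Thus, at every stage, Gaussian elimination finds $X_i$ from $A_i X_i$.
\end{proof}

\section{Conclusion} \label{sec:conclusion}

Given its transfer matrix, a coherent MMC over a finite commutative chain ring acts as a permutation of the inputs followed by an erasure of digits. The uniform distribution is invariant under permutations and is optimal for every erasure pattern, and this proves the capacity theorem. Applying the same description after the known layers have been subtracted gives the multistage decoder.

The argument relies on the receiver's knowledge of $A$, without which it can neither undo $P$ nor tell which permutation was applied. It does not determine the non-coherent capacity for an arbitrary $p_{\bm{A}}$, a question raised in \cite{NFSU}.

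\end{document}
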